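\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Ber}{\mathcal{B}}
\newcommand{\Asq}{\mathcal{A}_{sq}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\domination}{\textsc{Domination}}
\newcommand{\topk}{\textsc{Top-K}}

\title{A short competitive analysis of the top-$K$ ranking problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
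The top-$K$ problem asks for the best $K$ of $n$ items, given repeated noisy
comparisons of every pair. For noise obeying strong stochastic transitivity,
Chen, Gopi, Mao and Schneider found a linear time algorithm whose sample
complexity is within a factor $O(\sqrt n\log n)$ of optimal on every instance,
and they showed that a factor $\Omega(\sqrt n/\log n)$ is unavoidable. We give
short, self-contained proofs of both results. Two items are compared by the
sign of a single sum of signed squares, and one coupling analyzes this test on
all instances at once. The lower bound is a second moment calculation around an
instance with a tie. The simpler proofs also give better bounds, namely
$O(\sqrt{n\log n})$ and $\Omega(\sqrt n)$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Ranking data often arrive as outcomes of pairwise comparisons, such as matches
between players or votes between two products, and often only the best few
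items are wanted. In the top-$K$ problem every pair of $n$ items is compared
repeatedly, and one must name the $K$ best items from the outcomes. A weak
assumption that makes this meaningful is \emph{strong stochastic transitivity}
(SST): against any fixed opponent, a better item wins at least as often as a
worse one.

Some SST instances are far easier than others. Chen, Gopi, Mao and Schneider
\cite{CGMS} therefore measured an algorithm by its \emph{competitive ratio}.
This is the largest factor by which its sample complexity on an instance can
exceed that of an algorithm designed for that instance. Their main result is
that the best ratio is $\sqrt n$ up to logarithmic factors, and that it can be
attained in linear time.

This paper gives a simpler proof of that result. The central difficulty is to
compare two items without knowing which opponents tell them apart. The evidence
may lie in one opponent or be spread over all of them, and its worth depends on
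how close the winning probabilities are to $0$ or $1$. We show that one
statistic handles all these situations. For each opponent, take the normalized
difference $z$ between the two items' numbers of wins, and add up $z|z|$ over
the opponents. The test has no parameters, and its analysis does not
distinguish between types of instances. Apart from elementary inequalities, the
only results we quote are the Chernoff and Hoeffding bounds.

\subsection{Related Work}

The closest work is \cite{CGMS}, which contains the only earlier proof of the
theorem that we know of. Our references are to its arXiv version of May 2016.
Its comparison test for general instances cuts the samples into
$\Theta(\log n)$ blocks, looks for one decisive opponent, and falls back on two
rounds of majority voting. The analysis has two corresponding cases and uses
Sanov's theorem, Fano's inequality and subadditivity of mutual information.
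That paper also gives a one-formula test, a sum of cubes, which is a forerunner
of ours. It is shown to be competitive only when all probabilities are bounded
away from $0$ and $1$.

We keep several ideas of \cite{CGMS}: the two-row problem \domination, the use
of the two rows at the boundary of the top set to measure difficulty, selection
by random pivots (a form of Hoare's algorithm \cite{Hoa61}), and hard instances
that hide a small bias in about $\sqrt n$ recognizable columns. Everything we
need from them is proved again here.

The statistical tools are classical. The square $z^2$ is McNemar's statistic
\cite{McN47}. Sums of squared positive parts are used to test one-sided
alternatives by Kud\^o \cite{Kud63} and Tang et al.\ \cite{TGG89}, and
chi-square terms normalized by observed counts are used for closeness testing
by Chan et al.\ \cite{CDVV14}. Our two lower bounds apply Le Cam's two-point
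method (see \cite{Tsy09}) and the second moment method of signal detection
(see Ingster and Suslina \cite{IS03} and Baraud \cite{Bar02}). Our contribution
is the coupling analysis of the signed sum, together with the direct arguments
that these tools allow for the top-$K$ problem.

Shah and Wainwright \cite{SW15} analyzed ranking by the total number of wins.
When comparisons can be chosen adaptively, Chen, Li and Mao \cite{CLM17} obtain
near instance optimality in the multinomial logit model, and Saad, Verzelen and
Carpentier \cite{SVC23} study an analogue of \domination. Carpentier and
Verzelen \cite{CV25} survey approximate ranking under SST and related
assumptions.

\section{Preliminaries and Problem Setup}

We use the model of \cite{CGMS}. Write $[n]=\{1,\dots,n\}$, and let $\Ber(p)$
be the Bernoulli distribution with mean $p$. Throughout, $0/0$ means $0$.

\begin{definition}
A matrix $\bP\in[0,1]^{n\times n}$ is \emph{SST} if $\bP_{u,v}+\bP_{v,u}=1$ for
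all $u,v$, and its rows satisfy $\bP_1\ge\bP_2\ge\dots\ge\bP_n$ in every
coordinate.
\end{definition}

\begin{definition}
An instance of \topk\ is a triple $S=(n,k,\bP)$ with $1\le k<n$ and $\bP$ an
$n\times n$ SST matrix. A uniformly random permutation $\pi$ gives the label
$\pi(u)$ to the item of rank $u$. An algorithm with $r$ samples sees $n$, $k$
and bits $X_{i,j,\ell}$ for $i,j\in[n]$ and $\ell\in[r]$. Given $\pi$, all these
bits are independent, with
\[
X_{\pi(u),\pi(v),\ell}\sim\Ber(\bP_{u,v}).
\]
The correct output is the set $\{\pi(1),\dots,\pi(k)\}$.
\end{definition}

Algorithms may be randomized. Let $\rmin(S,A)$ be the least positive integer
such that $A$ is correct on $S$ with probability at least $3/4$ for every
$r\ge\rmin(S,A)$, or $\infty$ if there is no such integer. Put
$\rmin(S)=\inf_A\rmin(S,A)$. This infimum includes algorithms that have $\bP$
built in.

Looking at just two rows of the data gives the following problem.

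\begin{definition}
An instance of \domination\ is a triple $(n,\bp,\bq)$ with $\bp,\bq\in[0,1]^n$
and $\bp\ge\bq$ in every coordinate. The input consists of independent bits
$X_{j,\ell}$ and $Y_{j,\ell}$ for $j\in[n]$ and $\ell\in[r]$. If a hidden bit $B$
is $0$, then $X_{j,\ell}\sim\Ber(p_j)$ and $Y_{j,\ell}\sim\Ber(q_j)$. If $B=1$,
then $X$ and $Y$ exchange roles. The correct output is $B$.
\end{definition}

\section{Main Results}

The upper bound, proved as Corollary~\ref{cor:upper}, is the following.

\begin{theorem}\label{thm:upper}
Some algorithm $A$ for \topk\ takes $O(n^2r)$ time and satisfies
\[
\rmin(S,A)\le O\big(\sqrt{n\log n}\big)\,\rmin(S)
\]
for all instances $S$ with $n$ items.
\end{theorem}

The lower bound is proved in Section~\ref{sec:hard}. It places no limit on
running time.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $1\le k<n$. Every algorithm $A$ for \topk\ has an instance
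$S=(n,k,\bP)$ with $\rmin(S)<\infty$ and
\[
\rmin(S,A)\ge\frac{\lfloor\sqrt{n-2}\rfloor}{1025}\,\rmin(S).
\]
\end{theorem}

These imply Theorems 3.1 and 3.2 of \cite{CGMS}, where the factors are
$O(\sqrt n\log n)$ and $\Omega(\sqrt n/\log n)$. A gap of $\sqrt{\log n}$
remains between our two bounds.

\subsection{Main Techniques and Overview}

In Section~\ref{sec:instance} we define a Hellinger-type separation $\Delta$
between rows $k$ and $k+1$ of $\bP$. Exchanging the labels of these two items
shows that every algorithm needs $\Omega(1/\Delta)$ samples.

Section~\ref{sec:dom} contains the main step. We reverse some of the better
item's wins at random, just enough to make the two items evenly matched. The
statistic of the altered data is symmetric noise of order $\sqrt n$. The true
statistic exceeds it by at least a sum of squares, and we bound each square
below by a tangent. The tangents may depend on the instance, because they
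appear only in the analysis. What remains is linear in independent bounded
variables, and the Chernoff bound shows that it is $\Omega(r\Delta)$.
Section~\ref{sec:reduction} then finds the top set with $O(n)$ such tests.

In Section~\ref{sec:hard} we start from a matrix in which ranks $k$ and $k+1$
are tied, and break the tie by $\eps$ in about $\sqrt n$ random columns. An
algorithm that knows the columns needs $O(1/(\eps^2\sqrt n))$ samples. Two
independent choices of the columns share only one column on average. This
bounds the second moment of the likelihood ratio, and forces
$\Omega(1/\eps^2)$ samples when the columns are unknown.

\section{Lower bounds on the sample complexity of top-$K$}\label{sec:instance}

\begin{definition}
For $p,q\in[0,1]$ and for vectors $\bp,\bq$ of probabilities, let
\[
h(p,q)=\Big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Big)^2,
\qquad h(\bp,\bq)=\sum_j h(p_j,q_j).
\]
For an instance $S=(n,k,\bP)$, let $\Delta(S)=h(\bP_k,\bP_{k+1})$.
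\end{definition}

Clearly $h(p,q)=h(q,p)=h(1-p,1-q)$. When $p\ge q$, the expression being squared
is nonnegative, nondecreasing in $p$ and nonincreasing in $q$. The SST condition
therefore gives
\begin{equation}\label{eq:mono}
h(\bP_u,\bP_v)\ge\Delta(S)\qquad\text{whenever }u\le k<v.
\end{equation}
The next lemma is the standard Hellinger bound, written in terms of $h$.

\begin{lemma}\label{lem:tv}
The total variation distance $d$ between $P=\prod_j\Ber(p_j)$ and
$Q=\prod_j\Ber(q_j)$ satisfies $d^2\le\sum_jh(p_j,q_j)$.
\end{lemma}

\begin{proof}
Let $\rho=\sum_x\sqrt{P(x)Q(x)}$. Cauchy--Schwarz, applied to
$|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$, gives
$(2d)^2\le(2-2\rho)(2+2\rho)$. So $d^2\le1-\rho^2$. Finally,
\[
\rho^2=\prod_j\Big(\sqrt{p_jq_j}+\sqrt{(1-p_j)(1-q_j)}\Big)^2
=\prod_j\big(1-h(p_j,q_j)\big)\ge1-\sum_jh(p_j,q_j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:instance}
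Every instance $S$ of \topk\ has $\rmin(S)\ge1/(16\Delta(S))$, where
$1/0=\infty$.
\end{lemma}

\begin{proof}
Pair each permutation $\pi$ with the permutation $\pi'$ that exchanges the
labels of ranks $k$ and $k+1$. We apply Lemma~\ref{lem:tv} to the laws of the
data under $\pi$ and $\pi'$. Index the entries of one sample by their ranks
under $\pi$, and put $h_w=h(\bP_{k,w},\bP_{k+1,w})$.

For $w\notin\{k,k+1\}$, the four entries $(k,w)$, $(k+1,w)$, $(w,k)$ and
$(w,k+1)$ contribute $h_w$ each. With $x=\bP_{k,k+1}$, the two entries
$(k,k+1)$ and $(k+1,k)$ each contribute
\[
h(x,1-x)=(2x-1)^2\le2\big(\sqrt x-\sqrt{1-x}\big)^2=4h_k=4h_{k+1}.
\]
No other entry changes its law. Summing over the $r$ samples gives
$d^2\le4r\Delta(S)$.

The correct outputs under $\pi$ and $\pi'$ differ, so the two success
probabilities of any algorithm add up to at most $1+d$. Averaging over the
pairs, the algorithm succeeds with probability at most
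$\frac12+\sqrt{r\Delta(S)}$. This reaches $3/4$ only if $r\Delta(S)\ge1/16$.
\end{proof}

\section{Domination in the general regime}\label{sec:dom}

Our test is Algorithm~\ref{alg:sq}. It takes $O(nr)$ time. Exchanging $X$ and
$Y$ negates its statistic $Z$, so it is enough to analyze the case $B=0$.

\begin{algorithm}[ht]
\caption{The signed squares algorithm $\Asq$ for \domination}\label{alg:sq}
\begin{algorithmic}[1]
\STATE For $j\in[n]$, let $W_j=\sum_{\ell=1}^r(X_{j,\ell}-Y_{j,\ell})$ and
$N_j=\sum_{\ell=1}^r|X_{j,\ell}-Y_{j,\ell}|$.
\STATE Let $Z=\sum_{j=1}^nW_j|W_j|/N_j$.
\STATE Answer $B=0$ if $Z>0$, and $B=1$ otherwise.
\end{algorithmic}
\end{algorithm}

We first bound one term of $Z$ when the two items are evenly matched.

\begin{lemma}\label{lem:noise}
Let $W$ be a sum of $N\ge0$ independent uniform signs, and let $\xi=W|W|/N$.
Then $\E e^{-\lambda\xi}\le e^{16\lambda^2}$ for $0\le\lambda\le1/4$.
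\end{lemma}

\begin{proof}
By Fact~\ref{fact:hoeffding}, $\Pr[|\xi|>s]\le2e^{-s/2}$ for $s>0$. Integration
gives $\E|\xi|^i\le2\cdot2^i\,i!$. The odd moments of $\xi$ vanish by symmetry,
so
\[
\E e^{-\lambda\xi}\le1+2\sum_{i\ge1}(2\lambda)^{2i}
=1+\frac{8\lambda^2}{1-4\lambda^2}\le e^{16\lambda^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dom}
Let $(n,\bp,\bq)$ be an instance of \domination\ with $B=0$, and let $L>0$. If
$r\,h(\bp,\bq)\ge64\sqrt{L(n+L)}$, then $\Pr[Z\le1]\le4e^{-L}$.
\end{theorem}

\begin{proof}
The difference $X_{j,\ell}-Y_{j,\ell}$ equals $+1$ with probability
$a_j=p_j(1-q_j)$ and $-1$ with probability $b_j=q_j(1-p_j)\le a_j$. Set
\[
t_j=\frac{a_j-b_j}{a_j+b_j}\in[0,1],\qquad
\mu=r\sum_j\frac{(a_j-b_j)^2}{a_j+b_j}.
\]
Since $a_j+b_j\le(\sqrt{a_j}+\sqrt{b_j})^2$, we have
$\mu\ge r\,h(\bp,\bq)\ge64\sqrt{L(n+L)}$.

\medskip\noindent\textbf{The coupling.}
Independently for each $(j,\ell)$, flip a difference of $+1$ to $-1$ with
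probability $(a_j-b_j)/(2a_j)$. Overall, position $(j,\ell)$ is flipped with
probability $(a_j-b_j)/2$, and its new value is $+1$ or $-1$ with probability
$(a_j+b_j)/2$ each. Let $F_j$ count the flips in coordinate $j$. The flips leave
$N_j$ unchanged and turn $W_j$ into $W_j'=W_j-2F_j$.

For real $x\ge y$ we have $x|x|-y|y|\ge(x-y)^2/2$. Indeed, the left side is
$(x-y)(|x|+|y|)$ if $xy\ge0$, and $x^2+y^2$ otherwise. Together with
$(2F_j-t_jN_j)^2\ge0$, this gives
\[
\frac{W_j|W_j|}{N_j}-\frac{W_j'|W_j'|}{N_j}
\;\ge\;\frac{2F_j^2}{N_j}\;\ge\;2t_jF_j-\frac{t_j^2N_j}{2}.
\]
(If $N_j=0$, every term is $0$.) Summing over $j$, we obtain
\begin{equation}\label{eq:key}
Z\ge Z'+2U-\frac V2,\qquad\text{where}\quad
Z'=\sum_j\frac{W_j'|W_j'|}{N_j},\quad U=\sum_jt_jF_j,\quad V=\sum_jt_j^2N_j.
\end{equation}

\medskip\noindent\textbf{The tail bounds.}
Each of $U$ and $V$ is a sum of independent $[0,1]$-valued variables, one for
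each position $(j,\ell)$. Their means are $\E U=\mu/2$ and $\E V=\mu$. By
Fact~\ref{fact:chernoff} with $\delta=1/4$,
\[
\Pr[U<3\mu/8]\le e^{-\mu/64}\le e^{-L},\qquad
\Pr[V>5\mu/4]\le e^{-\mu/48}\le e^{-L}.
\]
The $n$ terms of $Z'$ are independent, and given $N_j$, the variable $W_j'$ is
a sum of $N_j$ independent uniform signs. Lemma~\ref{lem:noise} and Markov's
inequality, with $\lambda=\frac14\sqrt{L/(n+L)}$, give
\[
\Pr[Z'\le1-\mu/8]\le\exp\big(16n\lambda^2+\lambda-\lambda\mu/8\big)
\le\exp\big(L+\tfrac14-2L\big)\le2e^{-L}.
\]
Outside these three events, \eqref{eq:key} gives
$Z>1-\mu/8+3\mu/4-5\mu/8=1$.
\end{proof}

\begin{remark}
The margin $Z>1$ makes exact arithmetic with fractions unnecessary. Rounding
each term of $Z$ toward zero to a multiple of $1/n$ changes $Z$ by less than
$1$. The test can thus be run, with the same guarantee, on integers of
$O(\log(nr))$ bits.
\end{remark}

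\section{Reducing top-$K$ to domination}\label{sec:reduction}

To run in linear time we can afford only $O(n)$ calls to $\Asq$. We use the
pivoting procedure of \cite[Lemma 7.1]{CGMS}, for which a bound in expectation
is enough here.

\begin{lemma}\label{lem:select}
There is a randomized procedure that, given $k$ and query access to a tournament
on $[n]$, always stops within $O(n)$ time and queries, and has the following
property. If a set $T$ of $k$ vertices is such that each vertex in $T$ beats
each vertex outside $T$, the output is $T$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
Keep a set $R$ of unclassified vertices, initially $[n]$. Write $m=|R|$ and
$c=|R\cap T|$. The number $c$ is known, being $k$ minus the number of vertices
already placed in $T$. In each round, choose a uniform pivot $v\in R$ and query
its edges within $R$. Then $v\in T$ exactly when fewer than $c$ vertices of $R$
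beat $v$. In that case $v$ and all vertices that beat it are in $T$. Otherwise
$v$ and all vertices that it beats are outside $T$. Remove the newly classified
vertices from $R$, and continue until $R$ is empty.

Of any two vertices of $R$ that are both in $T$ or both outside $T$, one would
remove the other if chosen as pivot. The expected number removed in a round is
therefore at least
\[
1+\frac1m\left[\binom c2+\binom{m-c}2\right]
=\frac12+\frac{c^2+(m-c)^2}{2m}\ge\frac m4.
\]
So the sum of $|R|$ over all rounds has mean at most
$\sum_{i\ge0}(3/4)^in=4n$. Abort if this sum exceeds $32n$. This enforces the
time bound on every tournament. When $T$ exists, Markov's inequality shows that
we abort with probability at most $1/8$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $L=\ln(8n^2)$. Some algorithm $A$ for \topk\ takes $O(n^2r)$ time and is
correct on $S$ with probability at least $3/4$ whenever
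$r\Delta(S)\ge64\sqrt{L(n+L)}$.
\end{theorem}

\begin{proof}
For labels $i<i'$, say that $i$ beats $i'$ if $\Asq$ answers $B=0$ on the rows
$(X_{i,j,\ell})_{j,\ell}$ and $(X_{i',j,\ell})_{j,\ell}$, and that $i'$ beats $i$
otherwise. Algorithm $A$ applies Lemma~\ref{lem:select} to this tournament,
computing an edge only when it is queried. This takes $O(n)\cdot O(nr)$ time.

Fix $\pi$, and let $u\le k<v$. Up to the order of the columns, rows $\pi(u)$
and $\pi(v)$ of the data form an input to the \domination\ instance
$(n,\bP_u,\bP_v)$. By \eqref{eq:mono} and Theorem~\ref{thm:dom}, $\pi(u)$ beats
$\pi(v)$ except with probability at most $4e^{-L}=1/(2n^2)$. There are at most
$n^2/4$ such pairs. So with probability at least $7/8$ the true top set can
serve as $T$ in Lemma~\ref{lem:select}, and the total error probability is at
most $1/4$.
\end{proof}

\begin{corollary}\label{cor:upper}
The algorithm of Theorem~\ref{thm:alg} satisfies
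$\rmin(S,A)\le O(\sqrt{n\log n})\,\rmin(S)$ for all instances $S$ with $n$
items.
\end{corollary}

\begin{proof}
If $\Delta(S)=0$, then $\rmin(S)=\infty$ and there is nothing to prove.
Otherwise Theorem~\ref{thm:alg} and Lemma~\ref{lem:instance} give
\[
\rmin(S,A)\le\left\lceil\frac{64\sqrt{L(n+L)}}{\Delta(S)}\right\rceil
\le\left\lceil1024\sqrt{L(n+L)}\right\rceil\rmin(S).\qedhere
\]
\end{proof}

\section{Hardness of top-$K$}\label{sec:hard}

We now prove Theorem~\ref{thm:lower}. Fix $n\ge3$ and $1\le k<n$, and put
\[
m=\lfloor\sqrt{n-2}\rfloor,\qquad\eps=\frac1{16n^2}.
\]

\subsection{A hard distribution for top-$K$}

Let $s_u=u$ for $u\le k$ and $s_u=u-1$ for $u>k$, and define
\[
\bM_{u,v}=\frac12+\frac{s_v-s_u}{4n}\in\Big[\frac14,\frac34\Big].
\]
This is an SST matrix in which ranks $k$ and $k+1$ are interchangeable. Any
other two consecutive rows differ by $1/(4n)$ in every coordinate.

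Fix $m$ disjoint blocks of size $m$ in $[n]\setminus\{k,k+1\}$. Form a random
set $J$ by choosing one element from each block, uniformly and independently.
Obtain $\bP^J$ from $\bM$ by adding $\eps$ to entry $(k,w)$ and subtracting
$\eps$ from entry $(w,k)$, for every $w\in J$. Row $k$ only increases, row $k+1$
is unchanged, and all other gaps between consecutive rows of $\bM$ exceed
$2\eps$. Hence $\bP^J$ is SST. Let $S_J=(n,k,\bP^J)$.

Each of these instances is easy for an algorithm that knows $J$.

\begin{lemma}\label{lem:easy}
For every $J$, we have $\rmin(S_J)\le\lceil1024n^4/m\rceil$.
\end{lemma}

\begin{proof}
Sort the labels $i$ by decreasing row average
$\frac1{nr}\sum_{j,\ell}X_{i,j,\ell}$. Output the first $k-1$ labels, together
with whichever of the next two has the larger row sum over the columns whose
labels were sorted into the positions in $J$.

Let $r\ge1024n^4/m$ and fix $\pi$. Each row average has variance at most
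$1/(4nr)$. By Chebyshev's inequality and a union bound, the probability that
some row average is $1/(16n)$ or more from its mean is at most
$64n^2/r\le1/16$. Otherwise, for each $u$, the row average of $\pi(u)$ differs
from the average of $\bM_u$ by less than $1/(16n)+\eps\le1/(8n)$. The sort then
puts $\pi(u)$ in position $u$ for all $u\notin\{k,k+1\}$, and the output is
correct provided that
\[
\sum_{w\in J}\sum_{\ell=1}^r
\big(X_{\pi(k),\pi(w),\ell}-X_{\pi(k+1),\pi(w),\ell}\big)>0.
\]
This sum has mean $mr\eps$ and variance at most $mr/2$. By Chebyshev's
inequality it is nonpositive with probability at most $1/(2mr\eps^2)\le1/8$.
The two failure probabilities add up to less than $1/4$.
\end{proof}

\subsection{Proof of hardness}

\begin{lemma}\label{lem:hard}
With $r=n^4$ samples, any algorithm is correct on $S_J$ with probability less
than $3/4$, on average over $J$.
\end{lemma}

\begin{proof}
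Let $\E_0$ denote expectation over $\pi$, the data and the algorithm's coins
when the matrix is $\bM$. Let $G$ be the indicator that the output is
$\{\pi(1),\dots,\pi(k)\}$. Under $\bM$, exchanging $\pi(k)$ and $\pi(k+1)$
changes this set but not the law of the data. Hence $\E_0G\le1/2$.

Let $\Lambda_J$ be the likelihood ratio of $(\pi,X)$ under $\bP^J$ relative to
$\bM$. Given $\pi$, it is a product with one factor for each bit whose mean was
changed, and there are $2r$ such bits for each $w\in J$. If the bit has mean $x$
under $\bM$, then under $\bM$ its factor has mean $1$ and second moment
\[
\frac{(x\pm\eps)^2}{x}+\frac{(1-x\mp\eps)^2}{1-x}
=1+\frac{\eps^2}{x(1-x)}\le e^{6\eps^2}.
\]
In a product $\Lambda_J\Lambda_{J'}$, only the factors belonging to $J\cap J'$
are squared. Since the bits are independent given $\pi$, and $r\eps^2=1/256$,
\[
\E_0[\Lambda_J\Lambda_{J'}]\le e^{12r\eps^2|J\cap J'|}\le1.1^{|J\cap J'|}.
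\]
Let $\Lambda=\E_J\Lambda_J$. Two independent copies $J,J'$ agree in each block
with probability $1/m$, independently across blocks. Therefore
\[
\E_0\Lambda^2\le\E_{J,J'}\,1.1^{|J\cap J'|}
=\Big(1+\frac{0.1}m\Big)^m\le e^{0.1}<\frac98.
\]
By Cauchy--Schwarz, the average success probability is
\[
\E_0[\Lambda G]\le\sqrt{\E_0\Lambda^2\cdot\E_0G}
<\sqrt{\frac98\cdot\frac12}=\frac34.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $A$, Lemma~\ref{lem:hard} provides a set $J$ such that $A$, with $n^4$
samples, is correct on $S_J$ with probability less than $3/4$. Thus
$\rmin(S_J,A)>n^4$. On the other hand, $\rmin(S_J)\le1025n^4/m$ by
Lemma~\ref{lem:easy}.
\end{proof}

\appendix
\section{Probability Preliminaries}

Section~\ref{sec:dom} uses two textbook tail bounds; see
\cite[Chapter 1]{DP09}.

\begin{fact}[Hoeffding]\label{fact:hoeffding}
If $W$ is a sum of $N\ge1$ independent uniform signs, then
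$\Pr[|W|>x]\le2e^{-x^2/(2N)}$ for all $x>0$.
\end{fact}

\begin{fact}[Chernoff]\label{fact:chernoff}
If $U$ is a finite sum of independent $[0,1]$-valued random variables and
$0<\delta<1$, then
\[
\Pr[U<(1-\delta)\E U]\le e^{-\delta^2\E U/2},\qquad
\Pr[U>(1+\delta)\E U]\le e^{-\delta^2\E U/3}.
\]
\end{fact}

\end{document}
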